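# Elastic Caching with Page Types: A Tight Randomized Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In elastic caching, an online algorithm pays for its evictions and also pays, at every step, a monotone maintenance cost for the pages it holds. Gupta, Krishnaswamy, Kumar and Panigrahi gave a randomized $O(\log n)$-competitive algorithm for $n$ pages when this cost depends on one number, the total size of the cache. We ask how many numbers the cost can depend on before such a guarantee becomes impossible.

Suppose that the pages fall into $d$ types of $m_1,\dots,m_d$ pages, that pages of one type have the same eviction weight, and that the maintenance cost depends only on how many pages of each type are cached. The cost is then a table with $N=\prod_j(m_j+1)$ entries. For every choice of $m_1,\dots,m_d$, we prove (a) a lower bound of $\Omega(\log n+\sqrt{\log N})$ on the randomized competitive ratio, using unit weights, and (b) a matching upper bound against oblivious adversaries, for every monotone table and with no restriction on running time. The worst-case ratio with $d$ types is therefore $\Theta\big(\log n+\sqrt{d\log(2n/d)}\big)$. It is logarithmic exactly when $d=O(\log n)$.

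## 1 Introduction

Paging with a cache of fixed size $k$ is a standard example of the value of randomization in online algorithms. The best deterministic competitive ratio is $k$ [17], while the best randomized ratio is $\Theta(\log k)$ [6]. Gupta, Krishnaswamy, Kumar and Panigrahi [7] introduced *elastic caching* to model memory that is rented rather than owned. They showed that a logarithmic ratio survives when the rent is any monotone function of the total size of the cached pages. When the rent is an arbitrary monotone function of the cached set, their guarantee is a deterministic ratio of $n$.

Many costs lie between these two cases. A cache may hold the pages of several tenants, or objects of several storage classes. The machine one has to rent then depends on the whole vector of occupancies, although it does not matter which pages of a tenant are present. Each tenant on its own poses a paging problem, and the rent couples these problems in an arbitrary monotone way. In this paper we determine the price of that coupling.

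The model is that of [7]. There is a set $P$ of $n\ge2$ pages. At time $t$ a page $i_t$ is requested, and the algorithm chooses a cache $A_t\subseteq P$ containing $i_t$. It pays two costs:

- *Eviction cost:* the total weight of $A_{t-1}\setminus A_t$, where every page has a positive weight.
- *Maintenance cost:* $C(A_t)$, where $C:2^P\to[0,\infty]$ is monotone, finite on singletons, and known in advance.

An instance has *profile* $(m_1,\dots,m_d)$ if $P$ can be partitioned into nonempty *types* $P_1,\dots,P_d$, with $|P_j|=m_j$, such that all pages of $P_j$ have the same weight $w_j$ and $C(A)$ depends only on the counts $|A\cap P_1|,\dots,|A\cap P_d|$. The number of possible count vectors is

$$N:=\prod_{j=1}^d(m_j+1).$$

Classical paging has one type and $N=n+1$. Every instance has the profile $(1,\dots,1)$, for which $N=2^n$.

### 1.1 Our Results.

We prove a lower bound for each profile separately.

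**THEOREM 1.1. (LOWER BOUND)** *For every profile there is an instance with that profile, with unit weights and with $C$ taking values in $\{0,\infty\}$, on which every randomized online algorithm has competitive ratio $\Omega(\log n+\sqrt{\log N})$.*

The bound cannot be raised for any profile, even if the types have different weights and $C$ takes arbitrary values.

**THEOREM 1.2. (MATCHING ALGORITHM)** *Every instance with a given profile admits a randomized $O(\log n+\sqrt{\log N})$-competitive algorithm against oblivious adversaries.*

The constants in both theorems are absolute. The algorithm minimizes over exponentially many schedules, and we make no claim about efficiency.

By concavity, $\log N\le d\log(1+n/d)$, and types of nearly equal cardinality attain this up to a constant factor. This gives the following.

**COROLLARY 1.1.** *Over instances with $n$ pages and $d$ types, the optimal randomized competitive ratio is*

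$$\Theta\Big(\log n+\sqrt{d\log(2n/d)}\Big).$$

*It is $O(\log n)$ if and only if $d=O(\log n)$.*

For the last assertion, note that $d\log(2n/d)=O(\log^2n)$ forces $d=O(\log^2 n)$. Then $\log(2n/d)=\Omega(\log n)$, and so $d=O(\log n)$.

Thus the main theorem of [7] cannot be extended from costs that depend on one total to costs that depend on $\omega(\log n)$ totals, even for pages of unit size and weight. On the other hand, $O(\log n)$ types can be coupled arbitrarily at only a constant-factor loss. For $\log n\le d\le n^{0.99}$ the ratio is $\Theta(\sqrt{d\log n})$, the geometric mean of the number of types and the paging ratio. At $d=n$, Theorem 1.2 shows that randomization improves the ratio $n$ of [7] to $O(\sqrt n)$ for all monotone costs and all weights.

Theorem 1.2 does not subsume the main theorem of [7], which lets every page have its own size and weight. We leave open whether Theorem 1.2 holds when weights vary within a type.

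### 1.2 Our Techniques.

In the lower bound, the optimum keeps one page out of the cache in each of at most $R$ secret types. These types are determined by a string of $R$ bits, which the requests reveal one at a time. An algorithm can guess the string, but then it replaces about $R$ pages per bit and pays about $R^2$. Alternatively, it can keep a page out in every type. To make that expensive, we run a paging adversary inside every type, each at its own speed, so that it costs about $\sum_j\log(m_j+1)=\log N$. We take $R\approx\sqrt{\log N}$. A single union bound over pairs of a type and a time period rules out all mixtures of the two strategies.

The algorithm separates the choice of *which* pages to evict from the choice of *how many*. For the first, we maintain one random ranking per type that is competitive however the number of evicted pages varies. For the second, we follow the offline optimum under a random linear perturbation.

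The difficulty is that this perturbed optimum can move in all $d$ coordinates at once. We therefore keep a slowly growing reserve of evicted pages in each type, and follow the optimum only where it exceeds the reserve. To limit the number of such types, we slow down the clock of every offline schedule whenever it has recently been active in too many types. This at most doubles its cost. With a parameter $K$, following the optimum then costs a factor of $O(K+\log n)$, and the reserves cost a factor of $O((\log N)/K)$.

### 1.3 Related Work.

Besides the results above, [7] gives a 2-competitive algorithm for submodular maintenance costs. Kumar et al. [12] study linear costs, and Peserico [15] studies a cache whose size is varied by the environment. Multi-tenant caching has been considered with convex penalties on misses [14] and with reserved space [8]. Koufogiannakis and Young [10] give deterministic algorithms for covering under arbitrary monotone constraints.

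When $C$ takes only the values $0$ and $\infty$, the problem is the *non-linear paging* of Doron-Arad and Naor [4]. They determine the deterministic ratio in terms of a width parameter and prove a squared-logarithmic lower bound for polynomial-time randomized algorithms, under a complexity assumption.

The closest work to Theorem 1.1 is their recent $\Omega(\sqrt m)$ lower bound for randomized online set cover with $m$ sets [5]. We use its idea of randomly shrinking a family of candidate optima so that the algorithm must pay for many different candidates. For the profile $(1,\dots,1)$, our lower bound is essentially theirs, transferred to caching. The new part is its combination with paging adversaries in the style of [6], which replaces $\sqrt d$ by $\sqrt{\log N}$.

The algorithm also draws on earlier ideas:

- Nested caches go back to Mattson et al. [13].
- For a single cache size, Section 3.1 is a matroid form of the work-function layers of [11, 1], with random priorities as in [3].
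- Dividing the cost of a subproblem by its competitive ratio is familiar from unfair metrical task systems [2].
- Following a perturbed leader is analyzed in [9], and linear perturbations of a work function underlie Sellke's algorithm for chasing convex bodies [16].

### 1.4 Preliminaries and Notation.

Logarithms are to base 2, and $x^+=\max(x,0)$. An algorithm is $\alpha$-competitive if its expected cost on every fixed request sequence is at most $\alpha\cdot OPT+\beta$, where $\beta$ does not depend on the sequence. Changing $A_0$ changes the cost of a schedule by at most the total weight of the pages, so we take $A_0=P$. The length of the sequence is $T$.

Let $\rho_j=1+\frac12+\dots+\frac1{m_j}$ and $\rho_{\max}=\max_j\rho_j$. Since $1/i\le\log(1+1/i)$, we have $\rho_j\le\log(m_j+1)$. Hence

$$\rho_{\max}\le\log(n+1),\qquad d\le\sum_j\rho_j\le\log N.\tag{1.1}$$

### 1.5 Roadmap.

Section 2 proves Theorem 1.1, and Section 3 proves Theorem 1.2. The two sections can be read independently.

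## 2 A Lower Bound for Every Profile

Classical paging with cache size $n-1$ is an instance of every profile, and its randomized ratio is $\Omega(\log n)$ [6]. It remains to prove a bound of $\Omega(\sqrt{\log N})$.

Let $L_j=1+\lfloor\log m_j\rfloor$ and $\Lambda_0=\sum_jL_j\ge\log N$. If some $L_j$ exceeds $\sqrt{\Lambda_0}/6$, then $\sqrt{\log N}=O(\log n)$ and we are done. So assume that $L_j\le\sqrt{\Lambda_0}/6$ for all $j$. In particular, $\sqrt{\Lambda_0}\ge6$ and $d\ge6\sqrt{\Lambda_0}$.

### 2.1 The Maintenance Cost.

Let $R$ be the smallest even integer that is at least $\sqrt{\Lambda_0}$. Then $2R+1\le3\sqrt{\Lambda_0}$. Set aside $2R+1$ types: one *escape type*, and a *signal type* $\langle i,b\rangle$ for each $i\in\{1,\dots,R\}$ and $b\in\{0,1\}$. The remaining types form the set $D$ of *data types*. With $\Lambda=\sum_{j\in D}L_j$, we have

$$\Lambda_0/2\le\Lambda\le R^2.$$

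A *slot* is a pair $(j,k)$ with $j\in D$ and $0\le k<L_j$, so there are $\Lambda$ slots. For $s\in\{0,\dots,R-1\}$, put $k_j(s)=\lfloor sL_j/R\rfloor$. Since $L_j\le R$, every slot $(j,k)$ satisfies $k_j(s)=k$ for at least one and at most $2R/L_j$ values of $s$.

**LEMMA 2.1.** *There are sets $D(u)\subseteq D$, for $u\in\{0,1\}^R$, each of size at most $R$, with the following property. For every $I\subseteq\{0,\dots,R-1\}$ of size $R/2$ and all pairwise distinct strings $(u^s)_{s\in I}$,*

$$\big|\{(j,k_j(s)):s\in I,\ j\in D(u^s)\}\big|>\Lambda/128 .$$

*Proof.* Independently for each $u$, let $D(u)$ consist of $R$ independent draws, each equal to $j$ with probability $L_j/\Lambda$.

Fix $I$, the strings, and a set $X$ of at most $\Lambda/128$ slots. Let $p_s$ be the probability that one draw $j$ satisfies $(j,k_j(s))\in X$. Then

$$\sum_{s}p_s\le\sum_{(j,k)\in X}\frac{L_j}{\Lambda}\cdot\frac{2R}{L_j}\le\frac R{64},$$

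so the average of $p_s$ over $I$ is at most $1/32$. The strings are distinct, so their draws are independent. By the AM–GM inequality, the set in the statement lies inside $X$ with probability

$$\prod_{s\in I}p_s^R\le32^{-R^2/2}=2^{-5R^2/2}.$$

There are at most $2^R\cdot2^{R^2/2}\cdot2^\Lambda\le2^{2R^2}$ choices of $I$, the strings and $X$. A union bound completes the proof. ∎

Fix such sets. Call a type *open* in a cache $A$ if at least one of its pages is missing from $A$. Call $u\in\{0,1\}^R$ a *witness* for $A$ if all signal types $\langle i,1-u_i\rangle$ and all types in $D(u)$ are open. Define

$$C(A)=\begin{cases}0&\text{if the escape type is open or $A$ has a witness,}\\ \infty&\text{otherwise.}\end{cases}$$

This function is monotone and depends only on the counts. It vanishes on singletons, because in a singleton either the escape type is open or all the other types are. All pages have weight 1.

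### 2.2 The Request Sequence.

Label the pages of each data type $j$ with strings in $\{0,1\}^{L_j-1}$ so that every string is used. The input is a sequence of independent *epochs*. An epoch draws independent uniform strings $u^*\in\{0,1\}^R$ and $\pi_j\in\{0,1\}^{L_j-1}$ for $j\in D$. Then, for $s=0,\dots,R-1$, it does the following.

1. For every slot $(j,k)$ for which $s$ is the first index with $k_j(s)=k$, it performs *sweep $(j,k)$*. If $k=0$, the sweep requests all pages of $P_j$. If $k\ge1$, it requests those whose label differs from $\pi_j$ in bit $k$.
2. It performs *test $s$*, which consists of $\Lambda$ passes. Each pass requests all pages of the escape type and of the signal types $\langle1,u^*_1\rangle,\dots,\langle s,u^*_s\rangle$.

**LEMMA 2.2.** *An offline algorithm can serve each epoch at cost at most $2R+1$.*

*Proof.* Keep one escape page out of the cache during the sweeps that precede test 0. When test 0 begins, evict one page of each type $\langle i,1-u_i^*\rangle$, and one page labelled $\pi_j$ from each $j\in D(u^*)$. None of these pages is requested again in the epoch. So $u^*$ remains a witness, and no further eviction is needed. ∎

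**LEMMA 2.3.** *Every deterministic online algorithm has expected cost at least $\Lambda/768$ in each epoch.*

*Proof.* Condition on the earlier epochs. We may assume that the algorithm never pays an infinite maintenance cost. Let $V$ be its number of evictions in the epoch.

The *period* of slot $(j,k)$ consists of the steps after sweep $(j,k)$ and before sweep $(j,k+1)$. If $k=L_j-1$, it runs to the end of the epoch. The period contains every test $s$ with $k_j(s)=k$. Let $Y_{j,k}$ be the number of pages of $P_j$ that are missing from the cache at some step of this period, and let $Y=\sum Y_{j,k}$. We show that $V+Y$ is large, and then that $Y$ can be charged to $V$.

Say that test $s$ is *passed* if, at the end of some pass, all pages requested in that pass are cached. If a test is not passed, then each of its passes contains an eviction, so $V\ge\Lambda$. If test $s$ is passed, then at that moment the escape type is not open, so the cache has a witness. Let $u^s$ be the lexicographically first witness at the first such moment. The types $\langle i,u_i^*\rangle$ with $i\le s$ are not open either, so $u^s$ agrees with $u^*$ in its first $s$ bits. For a test that is not passed, let $u^s$ be these $s$ bits followed by zeros.

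Let $I=\{s:u^s_{s+1}\ne u^*_{s+1}\}$. Given the strings $\pi_j$, the string $u^s$ is a function of $u_1^*,\dots,u_s^*$. Hence $|I|$ is binomial with parameters $R$ and $1/2$, and $|I|\ge R/2$ with probability at least $1/2$. The strings $u^s$ with $s\in I$ are pairwise distinct, because $u^s$ first differs from $u^*$ in bit $s+1$.

If $|I|\ge R/2$ and all tests are passed, Lemma 2.1 gives more than $\Lambda/128$ slots with $Y_{j,k}\ge1$. Therefore

$$\mathbb E[V+Y]\ge\Lambda/256.\tag{2.2}$$

Now let $V_{j,k}$ count the evictions from $P_j$ during sweep $(j,k)$ and its period. A page counted by $Y_{j,k}$ is either evicted during these steps, or is missing just before the sweep and is not requested by it. The second case is impossible for $k=0$.

For $k\ge1$, at most $Y_{j,k-1}$ pages of $P_j$ are missing just before the sweep. Bit $k$ of $\pi_j$ is independent of all earlier requests, so each of these pages escapes the sweep with probability $1/2$. Thus

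$$\mathbb E[Y_{j,k}]\le\mathbb E[V_{j,k}]+\tfrac12\mathbb E[Y_{j,k-1}],$$

where $Y_{j,-1}=0$. Summing over all slots gives $\mathbb E[Y]\le2\,\mathbb E[V]$. Together with (2.2), this proves the lemma. ∎

A randomized algorithm is a distribution over deterministic ones, so Lemma 2.3 applies to it as well. Letting the number of epochs grow removes the additive constant. The competitive ratio is therefore at least

$$\frac{\Lambda}{768(2R+1)}\ge\frac{\sqrt{\Lambda_0}}{4608}=\Omega(\sqrt{\log N}).$$

This proves Theorem 1.1.

## 3 An $O(\log n+\sqrt{\log N})$-competitive Algorithm

We call the number of pages of a type that are outside the cache its *level*. Sections 3.1 and 3.2 reduce the problem to choosing levels. Section 3.3 chooses fractional levels online, and Section 3.4 rounds them. The request sequence is fixed throughout.

### 3.1 One Ranking for Each Type.

Fix a type $j$, and write $m=m_j$ and $\rho=\rho_j$.

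**LEMMA 3.1.** *One can maintain online random sets $H_t(0)\subset H_t(1)\subset\dots\subset H_t(m)=P_j$, with $|H_t(h)|=h$, such that:*

*(a) $i_t\notin H_t(h)$ for $h<m$;*

*(b) $H_{t-1}(h)\setminus\{i_t\}\subseteq H_t(h)$ for all $h$;*

*(c) if $\mu_t(h):=\Pr[i_t\in H_{t-1}(h)]$, then for all sets $S_0=\emptyset$ and $S_t\subseteq P_j\setminus\{i_t\}$,*

$$\sum_t\mu_t(|S_t|)\le3\rho\sum_t|S_t\setminus S_{t-1}|.$$

*Proof.* For each $h$ we maintain a matroid of rank $h$ on $P_j$, with rank function $r^h$. Initially $r^h(S)=\min(h,|S|)$. The matroid $r^m$ never changes, and requests to other types change nothing. For a request $p\in P_j$ and a rank function $r$, define

$$r^-(S)=r(S-p),\qquad r^+(S)=\min\big(r(S-p)+1,\ |S-p|\big).$$

The first operation makes $p$ a loop. The second is the matroid union of $r^-$ with the uniform matroid of rank one on $P_j-p$.

For $h<m$, we replace $r=r^h$ by $r^+$ if $p$ is a coloop of $r$, that is, if $p$ lies in every basis. Otherwise we replace it by $r^-$. In both cases the rank remains $h$. The matroids depend only on the requests.

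*Invariant: $\delta=r^{h+1}-r^h$ is a monotone set function.* Since $\delta(\emptyset)=0$ and $\delta(P_j)=1$, it then takes values in $\{0,1\}$. The invariant holds initially. It always holds for $h+1=m$, because the nullity $|S|-r(S)$ of a matroid is monotone.

For $h+1<m$, consider a request $p$, and let $\nu(S)=|S-p|-r^h(S-p)$, which is monotone. A coloop of $r^h$ is also a coloop of $r^{h+1}$, since $\delta(P_j-p)\le1$. This leaves three cases.

- If $p$ is a coloop of neither matroid, the new difference is $\delta(S-p)$.
- If $p$ is a coloop of both, the new difference is the indicator that $\delta(S-p)=1$ and $\nu(S)\ge2$.
- If $p$ is a coloop of $r^{h+1}$ only, then $\delta(P_j-p)=0$. The new difference is the indicator that $\nu(S)\ge1$.

In each case the new difference is monotone.

*The sets.* At the start, give the pages independent exponential scores $\xi_q$ of mean 1. Let $H_t(h)$ be the basis of $r^h$ of maximum score after step $t$. By the greedy algorithm, a page $q$ is in this basis exactly when it increases the rank of the set of pages with higher scores. So if $r'-r$ is monotone, the best basis of $r$ is contained in that of $r'$. The sets $H_t(h)$ are therefore nested.

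Property (a) holds because the requested page becomes a loop. For (b), submodularity shows that every page other than $p$ in the best basis of $r$ is in the best basis of $r^-$. That basis is contained in the best basis of $r^+$, since $r^+-r^-$ is monotone.

*The potential.* Let $\Psi(h)$ be the expected score of the current best basis of $r^h$. By nestedness,

$$0\le\Psi(h+1)-\Psi(h)\le\mathbb E\max_q\xi_q=\rho.$$

To prove (c), we use

$$\Phi=\Psi(|S|)+\rho\big(|S|-r^{|S|}(S)\big),$$

which is nonnegative and initially zero. At step $t$, first change $S$ from $S_{t-1}$ to $S_t$ one page at a time, and then update the matroids.

Adding a page to $S$ does not decrease $r^{|S|}(S)$, so it raises $\Phi$ by at most $2\rho$. Removing a page decreases $r^{|S|}(S)$ by at most 2, so it raises $\Phi$ by at most $\rho$. There are no more removals than additions. It therefore suffices to show that the update for a request $p\in P_j\setminus S$ lowers $\Phi$ by at least $\mu_t(h)$, where $h=|S|<m$.

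Suppose that $p$ is not a coloop of $r^h$. Then $r^h(S)$ is unchanged. If $p$ is a loop, nothing changes and $\mu_t(h)=0$. Otherwise, condition on the scores of the other pages. Let $\alpha$ be the best score of a basis avoiding $p$, and let $\beta+\xi_p$ be the best score of a basis containing $p$. By basis exchange, $\alpha\ge\beta$. The update lowers the best score by $(\xi_p-(\alpha-\beta))^+$. The mean of this quantity is $e^{-(\alpha-\beta)}$, which is also the conditional probability that $p\in H_{t-1}(h)$. So $\Psi(h)$ falls by exactly $\mu_t(h)$.

Suppose instead that $p$ is a coloop. Then $\mu_t(h)=1$. The set $S$ has $h$ elements and avoids $p$, so it is dependent, and the update raises its rank by one. By (a) and (b), the best basis exchanges $p$ for one other page, so $\Psi(h)$ rises by at most $\rho-1$. Hence $\Phi$ falls by at least 1. ∎

### 3.2 Plans and Their Clocks.

Apply Lemma 3.1 to every type, obtaining $H_{t,j}$ and $\mu_{t,j}$. Let $\varphi_{t,j}:[0,m_j]\to\mathbb R_{\ge0}$ be the piecewise linear interpolation of $\mu_{t,j}/\rho_j$. It is continuous and nondecreasing, and $\varphi_{t,j}(0)=0$.

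For a vector of levels $h\in\prod_j\{0,\dots,m_j\}$, let

$$A_t(h)=\Big(P\setminus\bigcup_jH_{t,j}(h_j)\Big)\cup\{i_t\},\qquad g_t(h)=C(A_t(h)).$$

By Lemma 3.1(a), this cache has $m_j-h_j$ pages of type $j$, except that the requested type has $\max(m_j-h_j,1)$. So $g_t$ does not depend on the random scores, and it is nonincreasing in every coordinate. Both $g_t$ and $\varphi_{t,j}$ are determined by $i_1,\dots,i_t$.

A *plan* of length $t$ is a sequence $y=(y_0,\dots,y_t)$ of integer level vectors with $y_0=0$. Its *activity* in type $j$ at step $s$, and its *cost* at step $s$, are

$$a_{s,j}(y)=w_j\big[(y_{s,j}-y_{s-1,j})^++\varphi_{s,j}(y_{s,j})\big],\qquad c_s(y)=g_s(y_s)+\sum_ja_{s,j}(y).$$

We consider only plans of finite cost. These exist because $C$ is finite on singletons.

**LEMMA 3.2.** *Some plan $y^*$ of length $T$ has $\sum_sc_s(y^*)\le4\,OPT$.*

*Proof.* Take the levels of an optimal schedule. The terms $g_s$ add up to its maintenance cost. The weighted increases in level add up to at most its eviction cost. By Lemma 3.1(c), the terms $w_j\varphi_{s,j}$ add up to at most three times its eviction cost. ∎

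We now give each plan a clock. Set

$$K=\Big(\sum_j\rho_j\Big)^{1/2},\qquad\lambda_k=4^k/K .$$

For each type $j$ and integer $k\ge1$, the plan has a fluid queue $(j,k)$. It starts empty and drains at rate $\lambda_k$ whenever it is nonempty and the clock is running. The *load* is the sum of $2^k$ over all nonempty queues $(j,k)$. Step $s$ of the plan is processed as follows:

1. Add $a_{s,j}(y)$ to every queue $(j,k)$.
2. Run the clock for $c_s(y)$ units.
3. Keep running it until the load is at most $K$.

This is well defined. If $c_s(y)=0$, nothing happens. Otherwise only finitely many queues are nonempty after item 2, and all of them eventually drain.

Let $F_s(y)$ be the clock reading after step $s$, with $F_0(y)=0$. It depends only on $y_0,\dots,y_s$ and the first $s$ requests.

**LEMMA 3.3.** *Every plan of length $t$ satisfies $F_t(y)\le2\sum_{s\le t}c_s(y)$.*

*Proof.* Let $a_j=\sum_sa_{s,j}(y)$. Queue $(j,k)$ is nonempty for at most $a_j/\lambda_k$ units of clock time. The integral of the load is therefore at most

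$$\sum_j\sum_{k\ge1}2^ka_j/\lambda_k=K\sum_ja_j.$$

The load exceeds $K$ during item 3. So the total time spent there is at most $\sum_ja_j\le\sum_sc_s(y)$. ∎

### 3.3 Online Algorithm for Fractional Levels.

Let $\sigma(k)=(1-2^{-k})/2$. For a vector $v\in\mathbb Z_{\ge0}^d$, define

$$f_t(v)=\min_y\Big[F_t(y)-\sum_j\sigma(v_j)\,w_j\,y_{t,j}\Big],\qquad\Delta_t(v)=f_t(v)-f_{t-1}(v),$$

where the minimum is over plans of length $t$. Break ties by a fixed rule, and call the minimizer the *leader* for $(t,v)$. Let $\ell_t(v)$ be its last level vector. We have $f_0(v)=0$, and Lemmas 3.2 and 3.3 give

$$f_T(v)\le B:=8\,OPT\qquad\text{for every }v.\tag{3.3}$$

**LEMMA 3.4.** *Let $y$ be the leader for $(t,v)$, and let $s<t$. Then*

$$F_t(y)-F_s(y)\le2\big(f_t(v)-f_s(v)\big).\tag{3.4}$$

*Consequently $\Delta_t(v)\ge0$, and*

$$g_t(\ell_t(v))+\sum_jw_j\varphi_{t,j}(\ell_{t,j}(v))\le2\Delta_t(v),\tag{3.5}$$

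$$\sum_jw_j\ell_{t,j}(v)\le2f_t(v).\tag{3.6}$$

*Proof.* The prefix of $y$ of length $s$ is a candidate in the definition of $f_s(v)$. Hence

$$f_t(v)-f_s(v)\ge F_t(y)-F_s(y)-\sum_j\sigma(v_j)w_j(y_{t,j}-y_{s,j}).$$

Since $0\le\sigma\le\frac12$, the last sum is at most half the total activity of $y$ in steps $s+1,\dots,t$. That activity is at most $F_t(y)-F_s(y)$, which proves (3.4). Taking $s=t-1$ gives (3.5), and taking $s=0$ gives (3.6). ∎

**The Intuition.** By (3.5), the maintenance cost of the leader is affordable, and by monotonicity so is that of any higher levels. The leader may jump around, so we replace its $j$-th level by a difference quotient of $f_t$ in direction $j$. This quotient lies above the leader's level and moves only when $f_t$ does. Paying for such movement in all types would still lose a factor of $d$. The reserves let us pay for it in only a few types.

**The Formal Algorithm.** Define the *reserve* by $b_{0,j}(v)=0$ and

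$$b_{t,j}(v)=\max\Big\{b\in[0,m_j]:\ b+\varphi_{t,j}(b)\le b_{t-1,j}(v)+\frac{2\lambda_{v_j}\Delta_t(v)}{w_j}\Big\}.\tag{3.7}$$

The set is closed and contains 0, so the maximum exists. Write $v^j$ for the vector obtained from $v$ by adding 1 to coordinate $j$.

> **Algorithm 3.1** FRACTIONALLEVELS
>
> 1. Before the first request, draw $v_1,\dots,v_d$ independently, with $\Pr[v_j=k]=\frac78\cdot8^{-k}$ for $k\ge0$.
> 2. At time $t$, for each type $j$, compute
> $$z_{t,j}=\frac{2^{v_j+2}}{w_j}\big(f_t(v)-f_t(v^j)\big).$$
> 3. Output the levels $x_{t,j}=\max\big(z_{t,j},\,b_{t,j}(v^j)\big)$.

The algorithm is online, and $x_0=0$. The functions $f_t$, $\ell_t$ and $b_t$ depend only on the requests, and the algorithm evaluates them at random arguments. For every nonnegative function $G$, the distribution of $v$ satisfies

$$\mathbb E\,G(v^j)=8\,\mathbb E\big[G(v)\,\mathbf 1[v_j\ge1]\big].\tag{3.8}$$

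**CLAIM 1.** $\ell_{t,j}(v)\le z_{t,j}\le\ell_{t,j}(v^j)$. *In particular, $x_{t,j}\in[0,m_j]$.*

*Proof.* Passing from $v$ to $v^j$ lowers the objective of a plan $y$ by exactly $2^{-v_j-2}w_jy_{t,j}$. Evaluating the objective for $v^j$ at the leader for $v$ gives the first inequality. Evaluating the objective for $v$ at the leader for $v^j$ gives the second. ∎

**CLAIM 2.** *Fix $j$ and write $b_t=b_{t,j}(v^j)$. Each of $w_j\sum_t(b_t-b_{t-1})^+$ and $w_j\sum_t\varphi_{t,j}(b_t)$ has expectation at most $14B/K$.*

*Proof.* By (3.7), $w_j(b_t-b_{t-1})^+\le2\lambda_{v_j+1}\Delta_t(v^j)$. So by (3.3) the first sum is at most $2\lambda_{v_j+1}B$. Summing the inequality in (3.7) over $t$ gives the same bound for the second sum. Finally,

$$\mathbb E\,\lambda_{v_j+1}=\frac4K\cdot\frac78\sum_{k\ge0}2^{-k}=\frac7K.\qquad∎$$

The next lemma is the reason for the clocks. It holds for every $v$, which will allow us to multiply it by the random quantity $\Delta_{t+1}(v)$.

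**LEMMA 3.5.** *For all $t$ and $v$,*

$$\sum_{j:\,v_j\ge1}2^{v_j}\,\mathbf 1\big[\ell_{t,j}(v)>b_{t,j}(v)\big]\le K.$$

*Proof.* Let $y$ be the leader for $(t,v)$. Its load after step $t$ is at most $K$. So it suffices to show that its queue $(j,v_j)$ is nonempty whenever $v_j\ge1$ and $y_{t,j}>b_{t,j}(v)$.

Write $b_u=b_{u,j}(v)$, and let $s<t$ be the last time with $y_{s,j}\le b_s$. Such a time exists because both sides are initially zero. For $s<u\le t$ we have $b_u<y_{u,j}\le m_j$. By continuity, the inequality in (3.7) is then tight at time $u$. Summing these equalities gives

$$\begin{aligned}2\lambda_{v_j}\big(f_t(v)-f_s(v)\big)&=w_j\Big(b_t-b_s+\sum_{u=s+1}^t\varphi_{u,j}(b_u)\Big)\\&<w_j\Big(y_{t,j}-y_{s,j}+\sum_{u=s+1}^t\varphi_{u,j}(y_{u,j})\Big)\le\sum_{u=s+1}^ta_{u,j}(y).\end{aligned}$$

By (3.4), the left side is at least $\lambda_{v_j}(F_t(y)-F_s(y))$. So in steps $s+1,\dots,t$ the queue $(j,v_j)$ received more than it could drain, and it is nonempty. ∎

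We can now bound the three costs of the fractional levels.

**THEOREM 3.1.** *The output of Algorithm 3.1 satisfies:*

*(a) $\sum_tg_t(\lfloor x_t\rfloor)\le2B$;*

*(b) $\mathbb E\sum_{t,j}w_j\rho_j\varphi_{t,j}(x_{t,j})\le(16\rho_{\max}+14K)B$;*

*(c) $\mathbb E\sum_{t,j}w_j(x_{t,j}-x_{t-1,j})^+\le(30K+16)B$.*

*Proof.* (a) The vector $\ell_t(v)$ is integral, so Claim 1 gives $\lfloor x_t\rfloor\ge\ell_t(v)$. Now apply the monotonicity of $g_t$, then (3.5) and (3.3).

(b) By Claim 1,

$$\varphi_{t,j}(x_{t,j})\le\varphi_{t,j}(\ell_{t,j}(v^j))+\varphi_{t,j}(b_{t,j}(v^j)).$$

By (3.8) and (3.5), the first terms contribute at most

$$8\rho_{\max}\,\mathbb E\sum_{t,j}w_j\varphi_{t,j}(\ell_{t,j}(v))\le16\rho_{\max}B.$$

By Claim 2, the second terms contribute at most $(14B/K)\sum_j\rho_j=14KB$.

(c) The total increase of a level equals its total decrease plus its final value, so we bound the decreases. Fix $j$ and write $b_t=b_{t,j}(v^j)$.

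If $z_{t-1,j}\le b_{t-1}$, then $x_{t-1,j}-x_{t,j}\le b_{t-1}-b_t$. Otherwise Claim 1 gives $\ell_{t-1,j}(v^j)>b_{t-1}$, and

$$w_j(x_{t-1,j}-x_{t,j})\le w_j(z_{t-1,j}-z_{t,j})=2^{v_j+2}\big(\Delta_t(v^j)-\Delta_t(v)\big)\le2^{v_j+2}\Delta_t(v^j).$$

Define

$$G_{t,j}(v)=2^{v_j+1}\,\Delta_t(v)\,\mathbf 1\big[\ell_{t-1,j}(v)>b_{t-1,j}(v)\big].$$

In both cases,

$$w_j(x_{t-1,j}-x_{t,j})^+\le w_j(b_{t-1}-b_t)^++G_{t,j}(v^j).$$

Sum over $t$ and add $w_jx_{T,j}\le w_jb_T+w_j\ell_{T,j}(v^j)$. This yields

$$w_j\sum_t(x_{t,j}-x_{t-1,j})^+\le w_j\sum_t(b_t-b_{t-1})^++w_j\ell_{T,j}(v^j)+\sum_tG_{t,j}(v^j).$$

Now sum over $j$ and take expectations. By Claim 2, the first term contributes at most $14Bd/K\le14KB$, since $d\le K^2$. By (3.8) and (3.6), the second contributes at most $16B$. By (3.8) and Lemma 3.5, the third contributes

$$8\,\mathbb E\sum_t\sum_{j:\,v_j\ge1}G_{t,j}(v)\le16K\,\mathbb E\sum_t\Delta_t(v)\le16KB.\qquad∎$$

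### 3.4 Online Rounding.

Draw $\omega$ uniformly from $[0,1)$. The offset $\omega$, the vector $v$ and the scores of Section 3.1 are mutually independent. At time $t$, set $h_{t,j}=\lfloor x_{t,j}+\omega\rfloor$ and use the cache $A_t(h_t)$, which contains $i_t$.

**LEMMA 3.6.** *The maintenance cost of this schedule is at most $\sum_tg_t(\lfloor x_t\rfloor)$. Conditioned on $v$, its expected eviction cost is at most*

$$\sum_{t,j}w_j\big[(x_{t,j}-x_{t-1,j})^++\rho_j\varphi_{t,j}(x_{t,j})\big].$$

*Proof.* The first assertion follows from $h_t\ge\lfloor x_t\rfloor$.

For the second, fix a type and drop the index $j$. A page fetched at time $t$ belongs to $H_{t-1}(h_{t-1})$. By Lemma 3.1(b), all pages of $H_{t-1}(h_t)\setminus\{i_t\}$ are outside the cache at time $t$. Since the sets are nested, the number of pages fetched is at most

$$(h_{t-1}-h_t)^++\mathbf 1[i_t\in H_{t-1}(h_t)].$$

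The cache starts full, so evictions exceed fetches by at most $h_T$. The number of evictions is therefore at most

$$\sum_t(h_t-h_{t-1})^++\sum_t\mathbf 1[i_t\in H_{t-1}(h_t)].$$

The same offset is used at all times, so $(h_t-h_{t-1})^+$ has mean $(x_t-x_{t-1})^+$. The scores are independent of $h_t$, so the indicator has mean $\mathbb E_\omega\,\mu_t(\lfloor x_t+\omega\rfloor)=\rho\,\varphi_t(x_t)$. ∎

By Lemma 3.6 and Theorem 3.1, the expected total cost is at most

$$(18+16\rho_{\max}+44K)\cdot8\,OPT.$$

By (1.1), this is $O(\log n+\sqrt{\log N})\cdot OPT$, which proves Theorem 1.2.
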